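\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cls}[1]{\langle #1 \rangle}
\newcommand{\all}{\mathrm{all}}
\newcommand{\Fb}{\overline{F}_H}
\newcommand{\Tb}{\overline{T}}

\allowdisplaybreaks

\begin{document}

\title{Tail-Optimal Source-Blind Scheduling for the Age of Information
in the Stable Multi-Source M/GI/1 Queue with a Common Service Time
Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study monitoring applications whose updates pass through one shared
server, and ask how the server should be scheduled to keep the age of
information (AoI) of every monitor from becoming large. The sources are
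Poisson with arbitrary rates, their service times have a common
distribution, the total load is below one, and interrupted service is
resumed without loss. A discipline is called source-blind if it does
not use the identity of the sources. We prove that shortest remaining
processing time (SRPT) with random tie-breaking is tail-optimal among
source-blind disciplines, for all sources at once. Under SRPT, the
probability that the AoI of a source with rate $\lambda$ exceeds $x$ is
asymptotic to $Ce^{-\lambda x}$ as $x\to\infty$. No source-blind
discipline achieves a smaller constant, even if it discards packets or
knows the future. The service times may be light- or heavy-tailed. We
give $C$ explicitly and show that $C<e$. We also show that using the
identity of the sources reduces this asymptotic probability by a factor
of less than two, and that the bound two is sharp.
\end{abstract}

\section{Introduction}

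We study a system in which $K$ sensors report to $K$ remote monitors
through a single link or processor. Each monitor shows the most recent
observation that it has received from its own sensor. The age of
information (AoI) \cite{Kaul12,Yates21} of monitor $k$
($k=0,1,\ldots,K-1$) at time $t$ is
\[
A_t^{\cls{k}} = t-u_t^{\cls{k}},
\]
where $u_t^{\cls{k}}$ is the time at which that observation was made.
An application that fails when its data become too old is concerned
with the violation probability $\Pr(A^{\cls{k}}>x)$ of the stationary
AoI at a large threshold $x$. This probability is our performance
measure.

For the first-come first-served (FCFS) discipline, the AoI is now well
understood. The single-source queue is treated in
\cite{Kaul12,Inoue19}, and the multi-source M/M/1 queue in
\cite{Yates19,Moltafet20}. Inoue and Takine \cite{IT24} obtained the AoI
distribution in the multi-source M/GI/1 queue, and Inoue and Mandjes
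\cite{IM24} allowed one source to be a renewal process. The FCFS model
is motivated in \cite{IT24} by applications that run over lower layers
which know nothing about them, whereas disciplines designed for
freshness carry the cost of a cross-layer design. Two questions follow.
How fresh can a server keep its monitors without knowing which
application a packet belongs to? And how much more could it achieve with
that knowledge?

Known optimality results answer these questions only in part. With
exponential service times that the server cannot observe, preemptive
last-come first-served (LCFS) service is optimal for one source
\cite{Bedewy19}, and serving the stalest source first is optimal for
synchronized sources \cite{Sun18}. For general service times, there are
constant-factor guarantees on the mean AoI \cite{Saurav22,SauravVaze22},
designs of preemption rules \cite{Li26,Moltafet26}, and decay rates of
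the peak AoI for periodic sources \cite{Lin23}. Closest to our work is
the single-source study of Liu et al.\ \cite{Liu20}. Their simulations
show that AoI-based disciplines improve only marginally on shortest
remaining processing time (SRPT), and they prove that a version of SRPT
which discards obsolete packets coincides with one such discipline. To
our knowledge, no discipline has been shown to optimize the AoI tail in
the multi-source M/GI/1 queue.

Results on the tail of the \emph{delay} do not suggest SRPT as the
answer. For light-tailed service times, SRPT typically has the worst
decay rate of all work-conserving disciplines \cite{Nuyens06}. No
work-conserving, non-anticipating discipline that does not learn the
service time distribution is tail-optimal for both light and heavy tails
\cite{Wierman12}. The discipline with the best constant in the
light-tailed case was found only recently \cite{Yu24}, and it depends on
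the load and on the service time distribution.

The purpose of this paper is to answer both questions for the tail of
the AoI. We assume Poisson sources, a common service time distribution,
preemptive-resume service and a total load below one. We call a
discipline \emph{source-blind} if it does not use the identity of the
sources; it may use the service times. For each source, with rate
$\lambda$, we prove the following as $x\to\infty$.
\begin{itemize}
\item SRPT with random tie-breaking gives
$\Pr(A>x)\sim Ce^{-\lambda x}$ with an explicit constant $C<e$, and no
source-blind discipline does asymptotically better
(Theorem~\ref{thm:main}). In the terminology of \cite{Boxma07,Yu24},
SRPT is strongly tail-optimal in this class.
\item Using the identity of the sources lowers the constant by a factor
of less than two, and this bound is sharp (Theorem~\ref{thm:two}).
\end{itemize}
SRPT needs no knowledge of the rates, of the number of sources or of the
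service time distribution. By comparison, the constant of preemptive
LCFS diverges as the load tends to one, and FCFS fails to reach the
decay rate $\lambda$ at high load or with heavy tails.

Our starting point is the observation of \cite{IT24} that, while one
source is silent, the system evolves as a transient queue fed by the
other sources. We use it to bound the AoI tail from below by a
generating function of the \emph{number of packets} in that queue, which
SRPT minimizes. The main difficulty is to show that SRPT attains the
bound. SRPT pays no attention to generation times, so a backlog of old
packets can block all newer ones. We prove that such backlogs do not
contribute to the tail at any load below one.

Section~\ref{sec:model} describes the model, Section~\ref{sec:analysis}
derives the two theorems, and Section~\ref{sec:conclusion} concludes.
The estimate on old backlogs is proved in the appendix.

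\section{Model}\label{sec:model}

There are $K\ge1$ independent sources. Source $k$ generates packets at
the points of a Poisson process with rate $\lambda^{\cls{k}}>0$, and the
packets join a single server of unit speed at once. Service times are
i.i.d.\ and independent of the generation processes. They are
distributed as a random variable $H>0$ with finite mean, and we write
$F_H(r)=\Pr(H\le r)$ and $\Fb(r)=1-F_H(r)$. A packet is received by its
monitor when the service it has accumulated equals its service time.
Since packets may be received out of order, $u_t^{\cls{k}}$ is the
largest generation time among the packets of source $k$ received by time
$t$.

The numbering of the sources is arbitrary, so we consider source $0$ and
omit its superscript. Following \cite{IT24}, we put
\[
\lambda=\lambda^{\cls{0}},\qquad
\lambda^+=\sum_{k=1}^{K-1}\lambda^{\cls{k}},\qquad
\lambda^{\all}=\lambda+\lambda^+,
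\]
and let $\rho$, $\rho^+$ and $\rho^{\all}$ be these rates multiplied by
$\E[H]$. We assume $\rho^{\all}<1$ throughout. We also put
\[
p=\frac{\lambda}{\lambda^{\all}},\qquad\text{and, if $K\ge2$,}\qquad
z=\frac{1}{1-p}.
\]
Note that $\lambda^+(z-1)=\lambda$ and $z\rho^+=\rho^{\all}$.

A \emph{discipline} is any measurable rule that divides the capacity of
the server among the packets present. It may idle, discard packets,
randomize and use information about the future. It is
\emph{source-blind} if the schedule is a function only of the generation
times, the service times and an independent randomization. We take the
system to be stationary and write $A$ for the stationary AoI of source
$0$. Our lower bounds hold for $A_t$ at every fixed $t$, so they do not
depend on stationarity.

SRPT always serves the packet with the smallest remaining service time.
In this paper, ties are broken by the original service time and then by
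an independent uniform label drawn at arrival. The following equivalent
description is convenient. Let
\[
h(v)=\inf\{r: F_H(r)\ge v\},\qquad 0<v<1.
\]
Each packet has an independent \emph{mark} $v$, uniform on $(0,1)$, and
service time $h(v)$. Its \emph{key} is the pair (remaining service time,
mark), and SRPT serves the packet whose key is lexicographically
smallest.

\section{Optimal Tail of the AoI Distribution}\label{sec:analysis}

Call a packet \emph{new} if it is generated after time $0$, and let $B$
be the first time at which a new packet of source $0$ is received. The
events $\{A_x>x\}$ and $\{B>x\}$ agree almost surely, so
\begin{equation}
\Pr(A>x)=\Pr(B>x).
\label{eq:A-B}
\end{equation}
Let $B^\circ$ denote $B$ in the SRPT queue that is empty at time $0$. We
first show that $B^\circ$ gives a lower bound for all source-blind
disciplines, using a classical result.

\begin{lemma}[Schrage \cite{Schrage68}; Smith \cite{Smith78}]
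\label{lem:schrage}
Fix the generation times and service times of finitely many packets. At
every time, SRPT has completed at least as many of them as any other
schedule.
\end{lemma}

\begin{lemma}\label{lem:lower}
Under every source-blind discipline,
\begin{equation}
\Pr(A>x)\ge\Pr(B^\circ>x),\qquad x\ge0.
\label{eq:lower}
\end{equation}
As $x\to\infty$, $e^{\lambda x}\Pr(B^\circ>x)$ increases to $e^{\rho}$
if $K=1$. If $K\ge2$, it increases to $\E[z^Q]$, where $Q$ is the
stationary number of packets in the SRPT queue fed only by sources
$1,\ldots,K-1$.
\end{lemma}

\begin{proof}
Let $N(x)$ be the number of new packets, of all sources, received by
time $x$. Each packet belongs to source $0$ with probability $p$,
independently of the other packets and of all generation and service
times. Under a source-blind discipline, this assignment is also
independent of the schedule. Hence, with $0^0=1$,
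\begin{equation}
\Pr(B>x)=\E\bigl[(1-p)^{N(x)}\bigr].
\label{eq:thinning}
\end{equation}
The service given to the new packets is a schedule for these packets
alone. Lemma~\ref{lem:schrage} therefore gives $N(x)\le N^\circ(x)$,
where $N^\circ(x)$ refers to the initially empty SRPT queue. This proves
(\ref{eq:lower}).

Let $K\ge2$, let $n(x)$ be the number of packets generated in $(0,x]$,
and put $Q_x=n(x)-N^\circ(x)$. On $(0,x]$, the likelihood ratio of an
input with rate $\lambda^+$ to an input with rate $\lambda^{\all}$ is
$e^{\lambda x}(1-p)^{n(x)}$. Thus
\begin{equation}
e^{\lambda x}\Pr(B^\circ>x)
=\E\bigl[e^{\lambda x}(1-p)^{n(x)}z^{Q_x}\bigr]
=\E^+\bigl[z^{Q_x}\bigr],
\label{eq:tilt}
\end{equation}
where the input has rate $\lambda^+$ under $\E^+$. Realize $Q_x$ as the
number of packets at time $0$ in an SRPT queue started empty at time
$-x$. A schedule for a set of packets induces one for any subset, so
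$Q_x$ is non-decreasing in $x$ by Lemma~\ref{lem:schrage}. It equals $Q$
as soon as $[-x,0]$ contains a time at which the stationary queue is
empty. Monotone convergence gives the claim.

Let $K=1$. Before the first reception, an arriving packet takes over the
server exactly when it would finish before the packet in service. Hence
$B^\circ$ is the smallest value of generation time plus service time
among the new packets, and
\begin{equation}
e^{\lambda x}\Pr(B^\circ>x)
=e^{\lambda x}\exp\bigl(-\lambda\E[\max(x-H,0)]\bigr)
=\exp\bigl(\lambda\E[\min(H,x)]\bigr).
\label{eq:infinite-server}
\end{equation}
This increases to $e^{\rho}$.
\end{proof}

We next compare the stationary SRPT queue with the initially empty one.
Let $X$ be the generation time of the first new packet of source $0$.
Let $T_u$ and $T_u^\circ$ have the conditional distributions of $B-u$
under SRPT and of $B^\circ-u$, respectively, given $X=u$. The following
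estimate is proved in the appendix.

\begin{lemma}\label{lem:dominate}
There is a random variable $\Tb$ with $\E[e^{\lambda\Tb}]<\infty$ that
is stochastically larger than $T_u$ and $T_u^\circ$ for all $u>0$.
\end{lemma}

\begin{lemma}\label{lem:same-limit}
Under SRPT, $e^{\lambda x}\Pr(A>x)$ and $e^{\lambda x}\Pr(B^\circ>x)$
have the same finite limit as $x\to\infty$.
\end{lemma}

\begin{proof}
Since $X$ is exponential with rate $\lambda$, (\ref{eq:A-B}) gives
\begin{equation}
e^{\lambda x}\Pr(A>x)
=1+\lambda\int_0^x e^{\lambda t}\Pr(T_{x-t}>t)\,\dd t.
\label{eq:first-arrival}
\end{equation}
The same identity holds with $B^\circ$ and $T^\circ_{x-t}$ in place of
$A$ and $T_{x-t}$.

Given $X=u$, only sources $1,\ldots,K-1$ feed the queue during $(0,u)$.
Couple the queue with the stationary SRPT queue of those sources, using
the same packets after time $0$. The two queues are identical from the
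moment at which the one with the larger initial workload empties. This
moment is almost surely finite because $\rho^+<1$. Hence, for either
initial condition, the set of keys present just before $u$ converges in
total variation to the same stationary law as $u\to\infty$. It follows
that $T_u$ and $T_u^\circ$ converge in total variation to one random
variable $T$. By Lemma~\ref{lem:dominate}, dominated convergence applies
to (\ref{eq:first-arrival}), and both limits equal
$\E[e^{\lambda T}]<\infty$.
\end{proof}

It remains to compute the limit. For $r>0$, let $\eta(r)$ be the
smallest non-negative solution $\eta$ of
\begin{equation}
\eta=\lambda\Fb(r)+\lambda^+\E\bigl[(e^{\eta H}-1)\one\{H\le r\}\bigr].
\label{eq:eta}
\end{equation}
This is the equation for the root $\psi$ in \cite{IT24}, taken at a
negative argument and restricted to packets of size at most $r$. Put
\[
m(r)=\lambda^{\all}\E[\min(H,r)]\le\rho^{\all},\qquad
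m'(r)=\lambda^{\all}\Fb(r).
\]

\begin{lemma}\label{lem:eta}
The solution $\eta(r)$ exists, and
\begin{equation}
\frac{\eta(r)}{1-(1-p)e^{r\eta(r)}}
\le\frac{p\,m'(r)}{1-(1-p)e^{pm(r)}},
\label{eq:eta-bound}
\end{equation}
where both denominators are positive. Equality holds if $H$ is
deterministic.
\end{lemma}

\begin{proof}
Fix $r$ and write $m=m(r)=m_1+m_2$, where
$m_1=\lambda^{\all}\E[H\one\{H\le r\}]$ and $m_2=rm'(r)$. Put
$\xi=(e^{pm}-1)/(pm)$. Since $(1-p)e^{pm}\le(1-p)e^p<1$,
\begin{equation}
1-(1-p)m\xi=\frac{1-(1-p)e^{pm}}{p}>0.
\label{eq:xi}
\end{equation}
By convexity, $e^y-1\le\xi y$ for $0\le y\le pm$. Hence, for
$0\le\eta\le pm/r$,
\begin{equation}
\eta-\lambda^+\E\bigl[(e^{\eta H}-1)\one\{H\le r\}\bigr]
\ge\eta\{1-(1-p)m_1\xi\}.
\label{eq:phi-lower}
\end{equation}
At $\eta=pm/r$, (\ref{eq:xi}) shows that the right-hand side is at least
$p(m-m_1)/r=\lambda\Fb(r)$. The left-hand side vanishes at $\eta=0$. So
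$\eta(r)$ exists and $r\eta(r)\le pm$, and both denominators are
positive.

Now let $\eta=\eta(r)$. From $e^{r\eta}-1\le\xi r\eta$, (\ref{eq:eta})
and (\ref{eq:phi-lower}), we get
\[
m'(r)\{1-(1-p)e^{r\eta}\}
\ge\lambda\Fb(r)-(1-p)m_2\xi\eta
\ge\eta\{1-(1-p)m\xi\}.
\]
Together with (\ref{eq:xi}), this is (\ref{eq:eta-bound}). If $H=d$ is
deterministic, then $\eta(r)=\lambda=pm'(r)$ and $r\eta(r)=pm(r)$ for
$r<d$, while $\eta(r)=m'(r)=0$ for $r\ge d$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that the sources are Poisson with a common service time
distribution and that $\rho^{\all}<1$. Define
\begin{equation}
C=(1-\rho^+)\exp\left(\int_0^\infty
\frac{\eta(r)}{1-(1-p)e^{r\eta(r)}}\,\dd r\right).
\label{eq:C}
\end{equation}
Every source-blind discipline satisfies
\[
\liminf_{x\to\infty}e^{\lambda x}\Pr(A>x)\ge C,
\]
and SRPT with random tie-breaking satisfies
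\[
\lim_{x\to\infty}e^{\lambda x}\Pr(A>x)=C.
\]
Since source $0$ is arbitrary, SRPT attains the lower bounds of all
sources simultaneously.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:lower} and \ref{lem:same-limit}, we only have to
identify the limit in Lemma~\ref{lem:lower} with $C$. If $K=1$, then
$\eta(r)=\lambda\Fb(r)$ and $C=e^\rho$, as required. Let $K\ge2$. We
know from Lemma~\ref{lem:same-limit} that $\E[z^Q]<\infty$. The
stationary law of the SRPT queue was studied by Schassberger
\cite{Schassberger90}. Because we need its generating function at $z>1$,
we give a direct derivation.

Consider one cycle of the SRPT queue with input rate $\lambda^+$,
consisting of an idle period and the following busy period. Let $L$ be
its length, $Q(t)$ the number of packets at time $t$, and $R(t)$ the
smallest remaining service time, with $R(t)=\infty$ when the queue is
empty. Define
\[
\pi(r)=\E\left[\int_0^L z^{Q(t)}\one\{R(t)>r\}\,\dd t\right],\qquad
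\nu(r)=\E\Biggl[\,\sum_{t<L:\,R(t)=r}z^{Q(t)}\Biggr].
\]
The renewal-reward theorem gives
\begin{equation}
\pi(0)=\E[L]\,\E[z^Q]<\infty,\qquad
\pi(\infty):=\lim_{r\to\infty}\pi(r)=\E[L](1-\rho^+).
\label{eq:pi-ends}
\end{equation}
During the busy period, $R(t)$ consists of finitely many linear pieces
of slope $-1$. Therefore
\begin{equation}
\pi(r)=\pi(\infty)+\int_r^\infty\nu(y)\,\dd y.
\label{eq:pi-nu}
\end{equation}
For almost every $r$, $\nu(r)$ is finite, $r$ is not an atom of $H$, and
with probability one $r$ is not an end value of a linear piece. Fix such
an $r$ and write $\eta=\eta(r)$.

Call a maximal interval on which $R(t)\le r$ an $r$-period. Suppose that
an $r$-period starts with one packet of remaining service time $y\le r$.
Its length $\tau$ is the time at which $S_t$ first hits zero, where
$S_t$ is $y-t$ plus the work brought in time $t$ by packets of size at
most $r$. By (\ref{eq:eta}), $\exp\{\eta(S_t-y)+\lambda\Fb(r)t\}$ is a
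martingale with mean one. Under the change of measure that it defines,
$S_t$ has drift $\lambda^+\E[He^{\eta H}\one\{H\le r\}]-1$. This is
non-positive because $\eta$ is the smallest solution of (\ref{eq:eta}).
So $\tau$ is almost surely finite under the new measure, which means
that $\E[e^{\lambda\Fb(r)\tau}]=e^{\eta y}$. Given $\tau$, the number
$J$ of packets larger than $r$ that arrive in the period is Poisson with
mean $\lambda^+\Fb(r)\tau$. Since $\lambda^+(z-1)=\lambda$, we obtain
\begin{equation}
\E[z^J]=e^{\eta y}.
\label{eq:zJ}
\end{equation}

Now observe $z^{Q(t)}$ only at times when $R(t)>r$. It changes in three
ways.
\begin{enumerate}
\item A packet larger than $r$ arrives, and the value is multiplied by
$z$.
\item A packet of size $y\le r$ arrives and starts an $r$-period. By
(\ref{eq:zJ}), the value is multiplied on average by $e^{\eta y}$.
\item The remaining service time of the packet in service falls to $r$,
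which starts an $r$-period. That packet leaves during the period, so the
value is multiplied on average by $e^{\eta r}/z$.
\end{enumerate}
The value is $1$ at both ends of the cycle. Hence the values just before
the changes and the values just after them have the same sum. Taking
expectations, with the compensation formula for Poisson arrivals and the
strong Markov property, gives
\[
\lambda^+\pi(r)+\nu(r)
=\lambda^+\pi(r)\bigl\{z\Fb(r)+\E[e^{\eta H}\one\{H\le r\}]\bigr\}
+\nu(r)\frac{e^{\eta r}}{z}.
\]
All terms are finite, and (\ref{eq:eta}) reduces this equation to
\[
\nu(r)\{1-(1-p)e^{r\eta(r)}\}=\eta(r)\pi(r).
\]
By (\ref{eq:pi-nu}), $-\frac{\dd}{\dd r}\log\pi(r)$ thus equals the
integrand in (\ref{eq:C}) almost everywhere. Integrating over
$(0,\infty)$ and using (\ref{eq:pi-ends}) yields $\E[z^Q]=C$.
\end{proof}

The next theorem determines what can be gained by using the identity of
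the sources.

\begin{theorem}\label{thm:two}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] Over all disciplines, source-blind or not, the minimum of
$\liminf_{x\to\infty}e^{\lambda x}\Pr(A>x)$ is $e^{\rho}$.
\item[(ii)] We have
\begin{equation}
e^\rho\le C\le e^{\rho}\,\Gamma,\qquad
\Gamma:=\frac{p(1-\rho^+)}{1-(1-p)e^{\rho}}<2,
\label{eq:Gamma}
\end{equation}
and $C=e^\rho\,\Gamma$ if $H$ is deterministic. Moreover, $C<e$.
\item[(iii)] For every $c<2$, there is a system with equal rates and
deterministic service times, and a single discipline for it, such that
\[
c\cdot\limsup_{x\to\infty}e^{\lambda x}\Pr(A>x)<C
\]
for every source.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) No packet is received before its generation time plus its service
time. The last expression in (\ref{eq:infinite-server}) is therefore a
lower bound on $e^{\lambda x}\Pr(A>x)$ for every discipline and every
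$K$. Its limit $e^\rho$ is attained by giving preemptive priority to
source $0$ and using SRPT among its packets, by Theorem~\ref{thm:main}
with $K=1$.

(ii) The inequality $e^\rho\le C$ follows from (i). By
Lemma~\ref{lem:eta}, the integral in (\ref{eq:C}) is at most
\[
\int_0^{\rho^{\all}}\frac{p\,\dd m}{1-(1-p)e^{pm}}
=\rho+\log\frac{p}{1-(1-p)e^{\rho}},
\]
with equality for deterministic $H$. This gives $C\le e^\rho\Gamma$.
Next,
\begin{equation}
1-\frac1\Gamma=\frac{(1-p)(e^{\rho}-1-\rho)}{p(1-\rho^+)}.
\label{eq:inverse-Gamma}
\end{equation}
For fixed $p$, the right-hand side is non-decreasing in $\rho^{\all}$.
At $\rho^{\all}=1$ it equals
\begin{equation}
\frac{(1-p)(e^p-1-p)}{p^2}\le\frac{(1-p)e^p}{2}<\frac12,
\label{eq:half}
\end{equation}
so $\Gamma<2$. Finally, $e^\rho\Gamma$ is strictly increasing in
$\rho^{\all}$, and at $\rho^{\all}=1$ it equals
\[
\frac{p^2}{e^{-p}-1+p}
=\left(\int_0^1(1-t)e^{-pt}\,\dd t\right)^{-1}\le e.
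\]

(iii) Let $H=d$ be deterministic, and use the following version of the
maximum-age-first rule \cite{Sun18}. Whenever the server is free, it
selects the source with the largest AoI among those with waiting
packets. It serves the newest packet of that source without interruption
and discards the other waiting packets of that source.

Let $X_k$ be the generation time of the first new packet of source $k$.
We claim that monitor $k$ holds a new packet by time $X_k+2Kd$, whatever
the state at time $0$. The service in progress at $X_k$ takes at most
time $d$. After that, a source $j\ne k$ can be selected ahead of $k$
only while monitor $j$ holds no new packet. This happens at most twice,
because a second selection necessarily serves a new packet. One more
service then delivers a new packet of source $k$, and the claim follows.

If all other monitors hold new packets at time $X_0$, then
$B\le X_0+2d$. Hence $B>x$ implies that either $X_0>x-2d$, or else
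$X_0>x-2Kd$ and $X_j>x-4Kd$ for some $j\ne0$. The second event has
probability $o(e^{-\lambda x})$. Therefore
\[
\limsup_{x\to\infty}e^{\lambda x}\Pr(A>x)\le e^{2\rho}.
\]
With equal rates, this bound is at most $e^{2/K}$ for every source. On
the other hand, the left-hand side of (\ref{eq:half}) tends to $1/2$ as
$p\to0$. So $C=e^\rho\Gamma\to2$ when we let $\rho^{\all}\to1$ and then
$K\to\infty$.
\end{proof}

We close this section by comparing SRPT with the standard disciplines
and by examining the assumptions.

\begin{remark}[FCFS]\label{rem:fcfs}
Under FCFS, $B$ is at least the stationary workload $W$ at time $0$.
Suppose that $\lambda^{\all}(\E[e^{\lambda H}]-1)>\lambda$. Then
$\lambda^{\all}(\E[e^{\theta H}]-1)>\theta$ for some
$\theta\in(0,\lambda)$, and $\E[e^{\theta W}]=\infty$ by the
Pollaczek--Khinchine formula. Hence $e^{\lambda x}\Pr(A>x)$ is
unbounded. The condition holds for every heavy-tailed $H$. By Jensen's
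inequality, it also holds for every $H$ when $p$ is fixed and
$\rho^{\all}$ is close to one. The tie-breaking rule in
Theorem~\ref{thm:main} thus matters: for deterministic $H$, SRPT with
ties broken in order of arrival is FCFS.
\end{remark}

\begin{remark}[Preemptive LCFS]\label{rem:lcfs}
Let $K\ge2$. Under preemptive-resume LCFS, new packets are unaffected by
older ones, so the computation in (\ref{eq:tilt}) applies to
$\Pr(A>x)$ itself. The stationary number of packets at load $\rho^+$ is
geometric with parameter $\rho^+$ \cite{Kelly79}, and hence
\[
\lim_{x\to\infty}e^{\lambda x}\Pr(A>x)
=\frac{1-\rho^+}{1-z\rho^+}=\frac{1-\rho^+}{1-\rho^{\all}}.
\]
For example, take two equal sources with $\rho^{\all}=0.9$ and any
service time distribution. The constant is $5.5$ under preemptive LCFS
and less than $2$ under SRPT. No discipline goes below
$e^{0.45}\approx1.57$, and FCFS has no finite constant.
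\end{remark}

\begin{remark}[Source-dependent service times]\label{rem:hetero}
The model of \cite{IT24} allows each source its own service time
distribution. Theorem~\ref{thm:main} does not extend to that setting.
Let source $0$ have rate $0.1$ and service time $1.5$, and let source
$1$ have rate $0.8$ and service time $1$. Under SRPT, a new packet of
source $0$ cannot start while the M/D/1 queue formed by source $1$ alone
is busy. The busy period of that queue has decay rate
$0.8-1-\log0.8\approx0.023$, which is below $\lambda=0.1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the best tail of the AoI that a source-blind discipline
can achieve in the stable multi-source M/GI/1 queue with a common
service time distribution. By Theorem~\ref{thm:main}, SRPT with random
tie-breaking achieves it for all sources at once, whether the service
times are light- or heavy-tailed. By Theorem~\ref{thm:two}, a
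cross-layer design lowers the asymptotic violation probability by a
factor of less than two, and factors arbitrarily close to two occur.

The optimality statements concern $x\to\infty$ at a fixed load. They
give no rate of convergence and do not assert that SRPT minimizes the
mean AoI. We have not determined the optimal discipline for
source-dependent service times, for $\rho^{\all}\ge1$, or for general
service times that the server cannot observe.

\appendix[Proof of Lemma~\ref{lem:dominate}]

Choose the unit of time so that $\lambda^{\all}=1$. Then $\lambda=p$,
$\lambda^+=1-p$ and $\rho^{\all}=\int_0^1h(v)\,\dd v$.

\emph{Step 1: Construction of $\Tb$.}
We move the time origin to $X$. Take a stationary input from all
sources, and add at time $0$ a packet of source $0$ with a uniform mark.
Call the packets of source $0$ generated in $[0,\infty)$ \emph{fresh}.
If the packets of source $0$ generated in $(-u,0)$ are deleted, the
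first reception of a fresh packet occurs at time $T_u$. If all packets
generated before $-u$ are deleted as well, it occurs at $T_u^\circ$.
Consider either of these two SRPT queues.

Call a packet \emph{$v$-urgent} if its key is smaller than $(h(v),v)$,
and let $U_t^v$ be the remaining work of the $v$-urgent packets. A
packet is $v$-urgent on arrival exactly when its mark is below $v$. As
in the classical analysis of SRPT \cite{Schrage66}, any other packet can
become $v$-urgent only by being served while $U_t^v=0$, and then $U_t^v$
jumps to at most $h(v)$. Also, $U_t^v$ decreases at unit rate whenever
it is positive. Therefore $U_t^v$ exceeds by at most $h(v)$ the workload
of a queue fed only by the packets with marks below $v$.

Let $W_t^v$ be the workload of a unit-speed queue fed by all non-fresh
packets with marks below $v$, with no deletions. Let $M_t$ be the
smallest mark among the fresh packets generated in $[0,t]$. Call a fresh
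packet a \emph{record} if it is the first one or if it lowers $M_t$.
When a record with mark $v$ arrives at time $t$, no fresh packet with a
smaller mark has arrived yet. Hence
\begin{equation}
U_{t-}^v\le W_t^v+h(v).
\label{eq:U-W}
\end{equation}

Define a process $Y_t$ as follows. At the arrival of a record with mark
$v$, set $Y_t=W_t^v+2h(v)$. Between records, let $Y_t$ decrease at unit
rate and jump up by the service time of each arriving packet of sources
$1,\ldots,K-1$ whose mark is below $M_t$. Put
\[
\Tb=\inf\{t\ge0:Y_t=0\}.
\]
While a record with mark $v$ is present, the server works only on it and
on $v$-urgent packets. By (\ref{eq:U-W}), their total remaining work is
at most $Y_t$ until that record leaves or the next one arrives. So a
fresh packet has been received by time $\Tb$. This gives $T_u\le\Tb$ and
$T_u^\circ\le\Tb$, and $\Tb$ does not depend on $u$.

\emph{Step 2: Choice of exponents.}
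Put $\varepsilon=1-\rho^{\all}$ and
$\delta=\rho^{\all}e^{\varepsilon}<1$. For $0<v<1$, define
\[
\theta_v=1-v+\frac{\varepsilon}{1+h(v)},\qquad
\sigma_v=\frac{p\varepsilon}{1+h(v)},\qquad
I_v=\int_0^v\bigl(e^{\theta_vh(w)}-1\bigr)\dd w.
\]
Let $c_v=\int_v^1h(w)\,\dd w$. Since
$(1-v)h(v)\le c_v\le\rho^{\all}$, we have
\begin{equation}
\theta_vh(v)\le c_v+\varepsilon\le1,\qquad
\theta_v\{1+h(v)\}\le2.
\label{eq:theta-h}
\end{equation}
The inequality $e^y-1\le ye^y$ now gives
\begin{equation}
I_v\le\theta_v(\rho^{\all}-c_v)e^{c_v+\varepsilon}\le\delta\theta_v,
\label{eq:I}
\end{equation}
where the last step holds because $(\rho^{\all}-c)e^c$ is decreasing in
$c\ge0$. This has two consequences. First, $W_0^v$ is a stationary
M/GI/1 workload, so the Pollaczek--Khinchine formula gives
\begin{equation}
\E\bigl[e^{\theta_vW_0^v}\bigr]
=\frac{(1-\rho^{\all}+c_v)\theta_v}{\theta_v-I_v}\le\frac{1}{1-\delta}.
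\label{eq:PK}
\end{equation}
Second,
\begin{equation}
p(1-v)-\theta_v+(1-p)I_v\le p(1-v-\theta_v)=-\sigma_v.
\label{eq:slack}
\end{equation}

Define
\[
\kappa_v=\frac{pe^2\theta_v}{\sigma_v^2},\qquad
g(v)=\exp\left(\int_0^v\kappa_w\,\dd w\right),\qquad
a(v)=\frac{g(v)}{\sigma_v},\qquad
b(v)=\frac{pe^2g(v)}{\sigma_v^2}.
\]
By (\ref{eq:theta-h}),
$\kappa_v\le2e^2\{1+h(v)\}/(p\varepsilon^2)$. Since $\E[H]<\infty$, it
follows that $g(1)<\infty$. The weights $a$ and $b$ satisfy
\begin{equation}
\sigma_vb(v)=pe^2a(v),\qquad
\sigma_va(v)-\int_0^v\theta_wb(w)\,\dd w=1.
\label{eq:weights}
\end{equation}

\emph{Step 3: A supermartingale.}
Consider the non-negative processes
\[
Z_t=e^{pt}a(M_t)e^{\theta_{M_t}Y_t},\qquad
Z_t^v=e^{pt}\one\{M_t>v\}e^{\theta_vW_t^v},\qquad
V_t=Z_t+\int_0^1b(v)Z_t^v\,\dd v.
\]
After time $0$, packets with marks in $\dd v$ arrive at rate
$p\,\dd v$ from source $0$ and at rate $(1-p)\,\dd v$ from the other
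sources. Write $M=M_t$. Before $\Tb$, the drift of $Z_t$ (the density of
its compensator) is $e^{pt}$ times
\begin{align}
&a(M)e^{\theta_MY_t}\{p-pM-\theta_M+(1-p)I_M\}
+p\int_0^Ma(v)e^{\theta_v(W_t^v+2h(v))}\,\dd v
\nonumber\\
&\qquad\le-\sigma_Ma(M)+pe^2\int_0^Ma(v)e^{\theta_vW_t^v}\,\dd v.
\label{eq:drift-Z}
\end{align}
Here we used (\ref{eq:theta-h}), (\ref{eq:slack}) and $Y_t\ge0$. The
process $Z_t^v$ is zero when $M\le v$. When $M>v$, it drops to zero at
rate $pv$, and its drift is $e^{pt}$ times
\begin{equation}
e^{\theta_vW_t^v}\{p-pv-\theta_v+(1-p)I_v\}+\theta_v\one\{W_t^v=0\}
\le\theta_v-\sigma_ve^{\theta_vW_t^v}.
\label{eq:drift-Zv}
\end{equation}
Multiply (\ref{eq:drift-Zv}) by $b(v)$, integrate over $v<M$, and add
(\ref{eq:drift-Z}). By (\ref{eq:weights}), the terms containing $W_t^v$
cancel and the remaining terms sum to $-1$. The drift of $V_t$ before
$\Tb$ is thus at most $-e^{pt}$.

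To justify taking expectations, condition on the history up to and
including time $0$. Only marks $v\le M_0$ are involved. For these, $a(v)$
and $b(v)$ are bounded and $\theta_v\le2$. Moreover, $Y_t$ and $W_t^v$
are at most $W_0^{M_0}+2h(M_0)$ plus a compound Poisson process with
bounded jumps. Dynkin's formula and Fubini's theorem therefore apply on
every bounded time interval. As $V_t\ge0$, monotone convergence yields
\[
\E\left[\int_0^{\Tb}e^{pt}\,\dd t\right]\le\E[V_0].
\]
The mark $M_0$ is uniform and independent of the workloads $W_0^v$. By
(\ref{eq:theta-h}) and (\ref{eq:PK}),
\[
\E[V_0]\le\frac{1}{1-\delta}
\int_0^1\bigl\{e^2a(v)+(1-v)b(v)\bigr\}\,\dd v.
\]
This is finite, because $a(v)\le g(1)\{1+h(v)\}/(p\varepsilon)$ and
$(1-v)b(v)\le\theta_vb(v)=\kappa_vg(v)$ are both integrable. Since
$p=\lambda$, we conclude that $\E[e^{\lambda\Tb}]<\infty$. \qed

\end{document}
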